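\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RMT}{\mathrm{RMT}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency for Estimating Confounding Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden common cause can make regression coefficients differ from causal effects, and confounding strength expresses this difference as a single number. \citet{RVGL} showed that an estimator built from random matrix theory is consistent when dimension and sample size grow proportionally. In this paper, we give a short, elementary proof of their theorem under the same assumptions. We express the estimator through quadratic forms in the response vector and evaluate these with the Sherman--Morrison formula. Convexity then controls the roots of the estimating equation. The proof invokes no limit theorem from random matrix theory and no complex analysis.
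\end{abstract}

\section{Introduction}

Regression tells us how to predict a target $y$ from features $x$, but it need not tell us what happens to $y$ when we change $x$. For example, diet may predict blood pressure partly through its own effect and partly because both depend on unrecorded living conditions. The joint distribution of $x$ and $y$ does not separate these two contributions.

\citet{JS17,JS18} observed that their relative size can nevertheless be estimated in a high-dimensional linear model whose causal mechanisms are drawn independently. The task reduces to estimating a ratio $\theta^*$ of two variances from a likelihood equation. This equation involves the population covariance and regression vector, and \citet{RVGL} showed that inserting their sample versions generally causes a bias when the dimension is comparable to the sample size. They corrected the equation using random matrix theory (RMT). Their main theorem states that the roots of the corrected equation converge almost surely to $\theta^*$.

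Their proof goes from the sample to the population and from there to the limit. It starts from the generalized Marchenko--Pastur theorem, both for traces and for quadratic forms of the resolvent. From these and an analysis of the regression noise, it derives estimators for a Stieltjes transform, for the norm of the regression vector, and for two quadratic forms in that vector. It then treats the population equation and concludes with the theorems of Vitali and Hurwitz.

In this paper, we compute the limit of the corrected equation directly. Our contributions are the following:
\begin{itemize}
\item We rewrite the equation so that the regression vector disappears. Given the latent variables, what remains are quadratic forms in one centered Gaussian vector. Its covariance is essentially a sum of rank-one terms, and a single formula handles the causal signal, the confounding, and the latent noise.
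\item We deduce the consistency theorem by convexity. The only result about random matrices that we import for it is the standard bound on the norm of a Gaussian matrix.
\item We show that the same computation covers a fully data-driven form of the estimator and recovers the bias of the uncorrected one.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up the model, the estimator, and our tools. The proof occupies Section~\ref{sec:limit}, which finds the pointwise limits, and Section~\ref{sec:roots}, which treats the roots. Section~\ref{sec:consequences} states the two additional results and Section~\ref{sec:discussion} closes with a discussion. The appendices are needed only for the additional results.

\section{Related work}\label{sec:related}

Confounding strength was introduced by \citet{JS17} for a scalar confounder. \citet{JS18} propose the multivariate model and the likelihood approach used here. The corrected estimator, the consistency theorem, and the variance formula in Eq.~\eqref{eq:H} are due to \citet{RVGL}, and we know of no proof other than theirs. All our comparisons refer to the arXiv version of that paper.

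Our computation belongs to a line of work that removes one rank-one term from a resolvent. This device goes back to \citet{MP} and \citet{SB}. \citet{Jacot} and \citet{Simon} apply it to the eigendirections of the population covariance in kernel ridge regression, and our parameter $\theta$ corresponds to the signal capture threshold of \citet{Jacot}. Proposition~\ref{prop:one} is this known argument. We prove it in full, which is quick because we need only diagonal terms at a negative real argument. Much more general resolvent approximations are available \citep{KY,SD}, but we do not use them.

Another related field is variance component estimation, where likelihood equations are routinely analyzed as quadratic forms in the random effects and the noise; see for instance \citet{DE}. We borrow this point of view. What is new here is the reduction of the confounding problem to these elementary ingredients.

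\section{Preliminaries}\label{sec:prelim}

We recall the model in Section~\ref{sec:model} and the estimator in Section~\ref{sec:estimator}. Section~\ref{sec:tools} collects three standard facts.

\subsection{The confounded causal model}\label{sec:model}

Let $M\in\R^{d\times l}$ have rank $d$ and let $\Sigma=MM^T$. We observe $n$ samples, collected in
\begin{equation}\label{eq:model}
X=MZ\in\R^{d\times n},\qquad Y=X^T\beta+Z^T\alpha+\varepsilon\in\R^n .
\end{equation}
The latent matrix $Z\in\R^{l\times n}$ has independent standard normal entries, and $\varepsilon\sim\N(0,\sigma^2I_n)$ for a fixed $\sigma^2\ge0$. The causal parameter is $\beta$, whereas the population regression vector is $\tilde\beta=\beta+M^{+T}\alpha$, with $M^{+T}$ the transposed pseudo-inverse. The \emph{confounding strength} is
\[
\zeta=\frac{\|\tilde\beta-\beta\|^2}{\|\beta\|^2+\|\tilde\beta-\beta\|^2}.
\]

\begin{assumption}[\citealp{RVGL}]\label{ass}
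The quantities $M,Z,\varepsilon,\alpha,\beta$ are independent, and:
\begin{itemize}
\item[(A1)] $\alpha\sim\N(0,\sigma_\alpha^2I_l)$ and $\beta\sim\N(0,\sigma_\beta^2I_d)$, where $\theta^*:=\sigma_\alpha^2/\sigma_\beta^2\in(0,\infty)$.
\item[(A2)] As $d\to\infty$, we have $d/n\to\gamma\in(0,1)$ and $l/d\to\tilde\gamma\in[1,\infty)$.
\item[(A3)] Almost surely, the empirical distribution of the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Sigma$ converges weakly to a distribution $\nu$ with compact support in $(0,\infty)$.
\end{itemize}
\end{assumption}

Note that (A3) places no bound on individual eigenvalues. If $M$ is random, we condition on it throughout. We take $d$ large enough that $n>d$, so that $X$ has rank $d$ almost surely, and write
\[
\hat\Sigma=\tfrac1nXX^T,\qquad \hat K=\tfrac1nX^TX,\qquad \hat\beta=(XX^T)^{-1}XY,\qquad \Pi=I_n-X^+X .
\]
Thus $\Pi$ is the orthogonal projection onto $\ker X=\ker\hat K$, which has dimension $n-d$.

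\subsection{The RMT estimator}\label{sec:estimator}

If $\Sigma$ and $\tilde\beta$ were known, one would estimate $\theta^*$ from the likelihood equation
\[
\tfrac1d\Tr(\Sigma+\theta)^{-1}+\partial_\theta\log\big(\tilde\beta^T\Sigma(\Sigma+\theta)^{-1}\tilde\beta\big)=0 .
\]
The RMT estimator replaces both terms. Let $\tilde m(-t)=\lim_{d}\frac1n\Tr(\hat K+t)^{-1}$, $t>0$, be the limiting Stieltjes transform of $\hat K$. For $\theta>0$, let $\eta=\eta(\theta)<0$ be the solution of $\tilde m(\eta)=1/\theta$. Proposition~\ref{prop:one} will show that both are well defined. Put
\begin{gather*}
p_d(t)=\frac1d\hat\beta^T\hat\Sigma(\hat\Sigma+t)^{-1}\hat\beta,\qquad
S=\frac{Y^T\Pi Y}{(1-\gamma)nd},\qquad
b(\theta)=\frac1\theta+\frac{1-\gamma}{\eta},\\
q_d(\theta)=p_d(-\eta)-S\,b(\theta).
\end{gather*}

\begin{definition}[RMT estimator, \citealp{RVGL}]\label{def:rmt}
Let
\begin{equation}\label{eq:h}
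h_{\RMT}(\theta)=\frac1{\gamma\theta}\Big(\gamma-1-\frac\eta\theta\Big)+\frac{q_d'(\theta)}{q_d(\theta)},
\end{equation}
where values at $\theta=0$ are defined by continuity. Given $C<\infty$, let $\theta_d^{\RMT}$ be any root of $h_{\RMT}$ in $[0,C]$, or $0$ if there is none. With $\tau^{\RMT}=\frac{1-\gamma}{d}\Tr\hat\Sigma^{-1}$, set
\[
\zeta^{\RMT}=\frac{\tau^{\RMT}\theta_d^{\RMT}}{1+\tau^{\RMT}\theta_d^{\RMT}}.
\]
\end{definition}

\begin{remark}
\citet{RVGL} write $h_{\RMT}$ in terms of a function $g_2$, which is $q_d$ divided by a factor that does not depend on $\theta$ and cancels. Eq.~\eqref{eq:h} follows their derivation and corrects two misprints. First, $g_2$ is introduced with a logarithm but then used without it. Second, $\partial_\theta g_2$ is printed in $h_{\RMT}$ with a minus sign, which would make the limiting function strictly positive.
\end{remark}

\subsection{Basic tools}\label{sec:tools}

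The first lemma is a Gaussian case of the usual concentration of quadratic forms.

\begin{lemma}[Gaussian norms concentrate]\label{lem:conc}
For each $d$, consider $O(d)$ random vectors $v_j$ of dimension $O(d)$ and random matrices $B_j$ such that $v_j\sim\N(0,B_j)$ given $B_j$. Suppose that for some constant $L$, almost surely $\max_j\|B_j\|\le L$ for all large $d$. Then
\[
\frac1d\max_j\big|\|v_j\|^2-\Tr B_j\big|\to0\quad\text{almost surely.}
\]
\end{lemma}
\begin{proof}
Given $B_j$, with eigenvalues $a_k$, the difference is distributed as $\sum_ka_k(\xi_k^2-1)$ for independent standard normal $\xi_k$. A term in the expansion of its sixth power has mean zero unless each of its indices occurs at least twice, which leaves $O(d^3)$ terms. By Markov's inequality, for fixed $\epsilon>0$ the probability that $\|B_j\|\le L$ and $|\|v_j\|^2-\Tr B_j|>\epsilon d$ is $O(d^{-3})$. Sum over $j$ and apply the Borel--Cantelli lemma.
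\end{proof}

The second lemma is also classical; compare \citet[Theorem~25.7]{Rock}.

\begin{lemma}[Limits of convex functions]\label{lem:convex}
Let $f_d$ be differentiable convex functions on $(0,\infty)$ that converge on a dense set to a continuously differentiable function $f$. If $t_d\to t>0$, then $f_d'(t_d)\to f'(t)$ and $f_d(t_d)\to f(t)$.
\end{lemma}
\begin{proof}
Choose $a_1<a_2<t<a_3<a_4$ in the dense set. On $[a_2,a_3]$, the derivative $f_d'$ lies between the slopes of the chords of $f_d$ over $[a_1,a_2]$ and $[a_3,a_4]$. These converge to the corresponding slopes for $f$, which tend to $f'(t)$ as the $a_i$ approach $t$. This proves the first claim. The same bound gives $f_d(t_d)-f_d(a_2)=O(a_3-a_2)$ and hence the second.
\end{proof}

Finally, we quote one result \citep{DS}; see also \citet[Corollary~5.35]{Ver}. If an $N\times k$ matrix with $N\ge k$ has independent standard normal entries and $r\ge0$, then with probability at least $1-2e^{-r^2/2}$ its singular values lie in
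\begin{equation}\label{eq:sv}
\big[\sqrt N-\sqrt k-r,\ \sqrt N+\sqrt k+r\big].
\end{equation}
Taking $r=d^{1/4}$ shows that almost surely $\|Z\|^2/d$ is eventually bounded by a deterministic constant. The main theorem uses only this consequence.

\section{Asymptotic behavior of the estimating equation}\label{sec:limit}

In this section, we find the limit of $q_d(\theta)$ for fixed $\theta>0$. Section~\ref{sec:response} removes the regression vector, Section~\ref{sec:one} treats one latent direction, and Section~\ref{sec:sum} sums over all of them.

\subsection{The estimator is built from quadratic forms in the response}\label{sec:response}

One of the two correction terms in $q_d$ is exactly what completes $p_d$ to a resolvent form in $Y$.

\begin{lemma}[Eliminating the regression vector]\label{lem:identity}
For every $\theta>0$,
\[
q_d(\theta)=\frac1{nd}Y^T(\hat K-\eta)^{-1}Y-\frac S\theta .
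\]
\end{lemma}
\begin{proof}
Let $t=-\eta$ and $Q=(\hat K+t)^{-1}$. Insert $Y=X^T\hat\beta+\Pi Y$ and use $XQ=(\hat\Sigma+t)^{-1}X$, $X\Pi=0$ and $Q\Pi=\Pi/t$. This gives $\frac1{nd}Y^TQY=p_d(t)+(1-\gamma)S/t$, which is the claim.
\end{proof}

To describe the law of $Y$, write $M^TM=V\operatorname{diag}(\lambda_1,\dots,\lambda_l)V^T$ with $V$ orthogonal and $\lambda_i:=0$ for $i>d$. The columns $w_1,\dots,w_l$ of $Z^TV$ are independent $\N(0,I_n)$ vectors, and
\[
\hat K=\frac1n\sum_{i=1}^l\lambda_iw_iw_i^T,\qquad Z^TZ=\sum_{i=1}^lw_iw_i^T .
\]
By Eq.~\eqref{eq:model} and (A1), given $Z$ the vector $Y$ is centered Gaussian with covariance
\begin{equation}\label{eq:Gamma}
\Gamma=\sigma_\beta^2n\hat K+\sigma_\alpha^2Z^TZ+\sigma^2I_n
=\sigma_\beta^2\sum_{i=1}^l(\lambda_i+\theta^*)w_iw_i^T+\sigma^2I_n .
\end{equation}
The conditional mean of a quadratic form in $Y$ therefore contains no cross terms between different $w_i$.

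\subsection{The contribution of one latent direction}\label{sec:one}

For $\theta\ge0$, define the smooth functions
\[
s(\theta)=\E_{\lambda\sim\nu}\Big[\frac1{\lambda+\theta}\Big],\qquad
T(\theta)=\theta\Big(1-\gamma\,\E_{\lambda\sim\nu}\Big[\frac\lambda{\lambda+\theta}\Big]\Big)=\theta\big(1-\gamma+\gamma\theta s(\theta)\big).
\]
Since $T'(\theta)=1-\gamma\,\E_{\lambda\sim\nu}[\lambda^2/(\lambda+\theta)^2]\in[1-\gamma,1]$, the map $T$ is an increasing bijection of $[0,\infty)$ with a smooth inverse.

\begin{proposition}[One latent direction]\label{prop:one}
Under Assumption~\ref{ass}, fix $\theta>0$ and let $t=T(\theta)$ and $Q=(\hat K+t)^{-1}$. Almost surely,
\[
\frac1n\Tr Q\to\frac1\theta
\qquad\text{and}\qquad
\frac1nw_i^TQw_i=\frac{1+o(1)}{\lambda_i+\theta}\quad\text{uniformly in }i\le l .
\]
\end{proposition}
\begin{proof}
The matrix $Q_i=(\hat K-\frac{\lambda_i}nw_iw_i^T+t)^{-1}$ is independent of $w_i$. Put $\theta_i=n/(w_i^TQ_iw_i)$ and $\hat\theta=n/\Tr Q$. The Sherman--Morrison formula gives $Qw_i=Q_iw_i/(1+\lambda_i/\theta_i)$, so that
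\begin{equation}\label{eq:SM}
\frac1nw_i^TQw_i=\frac1{\lambda_i+\theta_i}.
\end{equation}
We have $0\preceq Q\preceq Q_i\preceq I_n/t$, and $Q_i-Q$ has rank at most one. Hence $|\Tr Q_i-\Tr Q|\le1/t$, and Lemma~\ref{lem:conc} for the vectors $Q_i^{1/2}w_i$ yields $\max_i|1/\theta_i-1/\hat\theta|\to0$ almost surely. Moreover, $t\le\hat\theta\le tn/(n-d)$, because $\hat K\succeq0$ has $n-d$ zero eigenvalues.

Now take any subsequence along which $\hat\theta$ converges, say to $\vartheta>0$. Along it, $\theta_i\to\vartheta$ uniformly in $i$, so Eq.~\eqref{eq:SM} equals $(1+o(1))/(\lambda_i+\vartheta)$ uniformly in $i$. Taking the normalized trace of $I_n=tQ+Q\hat K$ and using (A3), we get
\[
1=\frac t{\hat\theta}+\frac1n\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\theta_i}
\;\longrightarrow\;\frac t\vartheta+\gamma\,\E_{\lambda\sim\nu}\Big[\frac\lambda{\lambda+\vartheta}\Big].
\]
This says that $T(\vartheta)=t$, so $\vartheta=\theta$. Hence $\hat\theta\to\theta$ along the whole sequence, and both claims follow.
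\end{proof}

The first claim identifies $\eta(\theta)=-T(\theta)$. Substituting this into the definitions gives
\begin{equation}\label{eq:explicit}
h_{\RMT}=s+\frac{q_d'}{q_d},\qquad q_d=p_d\circ T-S\,b,\qquad b(\theta)=\frac{\gamma s(\theta)}{1-\gamma+\gamma\theta s(\theta)}.
\end{equation}
In particular, $b$ and $q_d$ are smooth on all of $[0,\infty)$.

\subsection{The sum over all latent directions}\label{sec:sum}

\begin{proposition}[Limit of the corrected quadratic form]\label{prop:sum}
Under Assumption~\ref{ass}, for each $\theta>0$, almost surely
\[
S\to S_\infty:=(\tilde\gamma-1)\sigma_\alpha^2
\qquad\text{and}\qquad
q_d(\theta)\to q(\theta):=\sigma_\beta^2\,\E_{\lambda\sim\nu}\Big[\frac{\lambda+\theta^*}{\lambda+\theta}\Big].
\]
\end{proposition}
\begin{proof}
Let $t$ and $Q$ be as in Proposition~\ref{prop:one} and let $A\in\{Q,\Pi\}$. Given $Z$, the vector $A^{1/2}Y/\sqrt d$ is centered Gaussian with covariance $A^{1/2}\Gamma A^{1/2}/d$. This matrix has bounded norm by the first expression in Eq.~\eqref{eq:Gamma}, because $\|A^{1/2}\hat KA^{1/2}\|\le1$, $\|A\|\le\max(1,1/t)$ and $\|Z\|^2=O(d)$. Lemma~\ref{lem:conc} and the second expression in Eq.~\eqref{eq:Gamma} give, almost surely,
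\begin{equation}\label{eq:master}
\frac1{nd}Y^TAY=\frac{\sigma_\beta^2}d\sum_{i=1}^l(\lambda_i+\theta^*)\,\frac{w_i^TAw_i}n+o(1),
\end{equation}
where we absorbed $\sigma^2\Tr A/(nd)=O(1/d)$ into the error.

For $A=Q$, apply Proposition~\ref{prop:one}. The terms $i\le d$ contribute $q(\theta)$ in the limit by (A3), since $(\lambda+\theta^*)/(\lambda+\theta)$ is bounded and continuous in $\lambda\ge0$. The $l-d$ terms with $\lambda_i=0$ contribute $S_\infty/\theta$.

For $A=\Pi$, note that $\Pi$ projects onto the orthogonal complement of $w_1,\dots,w_d$. The terms $i\le d$ therefore vanish. For $i>d$, the vector $w_i$ is independent of $\Pi$, so $w_i^T\Pi w_i/n\to1-\gamma$ uniformly in $i$ by Lemma~\ref{lem:conc}. Thus Eq.~\eqref{eq:master} gives $S\to S_\infty$.

By Lemma~\ref{lem:identity}, we conclude that $q_d(\theta)\to q(\theta)+S_\infty/\theta-S_\infty/\theta=q(\theta)$.
\end{proof}

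\section{Consistent estimation of confounding strength}

It remains to pass from the values of $q_d$ to the roots of $h_{\RMT}$, which also involves $q_d'$. Convexity suffices for this step.

\subsection{The RMT estimator is consistent}\label{sec:roots}

\begin{theorem}[RMT estimator is consistent, \citealp{RVGL}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\nu$ is not a point mass, and that $\theta^*<C<\infty$. Then, almost surely, $h_{\RMT}$ has a root in $[0,C]$ for all large $d$, and $\theta_d^{\RMT}\to\theta^*$ for every choice of roots.
\end{theorem}

The requirement $C>\theta^*$ is implicit in the original statement and explicit in the population theorem on which its proof rests.

\begin{proof}
Fix an outcome for which Proposition~\ref{prop:sum} holds for all rational $\theta>0$. By Eq.~\eqref{eq:explicit}, $p_d$ converges on a dense set to $p:=(q+S_\infty b)\circ T^{-1}$, which is smooth on $[0,\infty)$. Each $p_d$ is a nonnegative combination of functions $t\mapsto1/(\kappa+t)$ with $\kappa>0$. It is therefore convex and nonincreasing on $[0,\infty)$, and Lemma~\ref{lem:convex} applies.

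The roots of $h_{\RMT}$ are those zeros of
\[
H_d:=sq_d+q_d'=s\cdot(p_d\circ T)+T'\cdot(p_d'\circ T)-S\,(sb+b')
\]
at which $q_d\neq0$. The same expression with $p$ and $S_\infty$ in place of $p_d$ and $S$ is $H:=sq+q'$. Since $q(\theta)=\sigma_\beta^2(1-(\theta-\theta^*)s(\theta))$, we have
\begin{equation}\label{eq:H}
H(\theta)=\sigma_\beta^2(\theta-\theta^*)\big(-s'(\theta)-s(\theta)^2\big)
=\sigma_\beta^2(\theta-\theta^*)\Var_{\lambda\sim\nu}\Big[\frac1{\lambda+\theta}\Big].
\end{equation}
As $\nu$ is not a point mass, $H(\theta)$ has the sign of $\theta-\theta^*$ for all $\theta\ge0$.

Suppose that, along a subsequence, $H_d$ has zeros $\vartheta_d\in[0,C]$ with $\vartheta_d\to\vartheta$. We claim that $\vartheta=\theta^*$. If $\vartheta>0$, Lemma~\ref{lem:convex} gives $H(\vartheta)=\lim H_d(\vartheta_d)=0$, which proves the claim.

To exclude $\vartheta=0$, fix $0<\delta<(1-\gamma)/s(0)$, so that $T'-\delta s>0$ everywhere. Eventually $t_d:=T(\vartheta_d)\le\delta$. Since $p_d$ is convex and nonincreasing, we then have $p_d(t_d)\le p_d(\delta)-\delta p_d'(t_d)$ and $p_d'(t_d)\le p_d'(\delta)$. With $s$ and $T'$ evaluated at $\vartheta_d$, it follows that
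\[
s\,p_d(t_d)+T'p_d'(t_d)\le s\,p_d(\delta)+(T'-\delta s)\,p_d'(\delta).
\]
Letting $d\to\infty$ and then $\delta\to0$ gives $0=\lim H_d(\vartheta_d)\le H(0)<0$, a contradiction.

By compactness, all zeros of $H_d$ in $[0,C]$ thus converge to $\theta^*$. Zeros exist for large $d$, because $H_d(\theta^*/2)<0<H_d(C)$ eventually. At these zeros, $q_d$ tends to $q(\theta^*)=\sigma_\beta^2>0$ by Lemma~\ref{lem:convex}, so they are eventually roots of $h_{\RMT}$.
\end{proof}

\subsection{Two consequences}\label{sec:consequences}

To pass from $\theta^*$ to $\zeta$, we have to control the smallest eigenvalue of $\Sigma$. A single eigenvalue $1/d$ is compatible with (A3), but it adds a term $\sigma_\alpha^2\chi^2_1$ to $\|\tilde\beta-\beta\|^2/d$, so that $\zeta$ need not concentrate. \citet{RVGL} use a lower bound implicitly when they apply concentration of quadratic forms to $\zeta$. The same bound lets us replace the limit $\tilde m$ by its sample version, so that the estimator depends on the data alone.

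\begin{corollary}[Confounding strength and the data-driven estimator]\label{cor:zeta}
In the setting of Theorem~\ref{thm:main}, suppose that $\lambda_{\min}(\Sigma)\ge c_0>0$ for all $d$.
\begin{enumerate}
\item Almost surely, $\zeta^{\RMT}-\zeta\to0$.
\item This statement and Theorem~\ref{thm:main} remain true if $\tilde m(z)$ and $\gamma$ are replaced by $\frac1n\Tr(\hat K-z)^{-1}$ and $d/n$ throughout Section~\ref{sec:estimator}.
\end{enumerate}
\end{corollary}

The limit $p$ also determines the behavior of the plug-in estimator of \citet{JS18}, whose estimating equation is
\[
h_{\mathrm{plg}}(t):=m_d(t)+\frac{p_d'(t)}{p_d(t)}=0,\qquad\text{where } m_d(t)=\tfrac1d\Tr(\hat\Sigma+t)^{-1}.
\]

\begin{corollary}[Bias of the plug-in estimator, \citealp{RVGL}]\label{cor:plugin}
Under Assumption~\ref{ass}, $m_d$ converges almost surely on $(0,\infty)$ to $m:=\gamma^{-1}\,b\circ T^{-1}$. With $m_2=-m'$, for every $t>0$, almost surely
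\[
h_{\mathrm{plg}}(t)\to
\frac{\big(t-(1+\gamma\tilde\gamma)\theta^*\big)(m_2-m^2)+\gamma\theta^*(1-tm)(2m_2-m^2)}
{1-tm+(1-2\gamma+\gamma\tilde\gamma)\theta^*m+\gamma\theta^*tm^2},
\]
where $m$ and $m_2$ are evaluated at $t$. This extends to $t=0$ if $\lambda_{\min}(\Sigma)\ge c_0>0$. Unless $\tilde\gamma(m_2-m^2)=(1-tm)(2m_2-m^2)$ holds at $t=\theta^*$, almost surely no sequence of roots of $h_{\mathrm{plg}}$ converges to $\theta^*$.
\end{corollary}

The proofs are given in Appendices~\ref{app:zeta} and~\ref{app:plugin}.

\section{Discussion}\label{sec:discussion}

We proved the consistency of the RMT estimator from one rank-one identity, Gaussian concentration, and convexity. The main saving comes from the order of conditioning. If $\tilde\beta$ is held fixed, one has to approximate a resolvent in an arbitrary direction, separate $\tilde\beta$ from the regression error, and average over $\tilde\beta$ afterwards. If $Z$ is held fixed, only the diagonal terms in Eq.~\eqref{eq:master} remain. The regression noise then appears as the latent directions with $\lambda_i=0$, and the correction $S/\theta$ removes precisely their contribution.

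The argument relies on the Gaussian model, both to rotate $Z$ and to obtain the conditional law of $Y$. Like the original theorem, it gives no rate of convergence.

\appendix

\section{Proof of Corollary~\ref{cor:zeta}}\label{app:zeta}

We first express our limits in the variable $t$, which requires only Assumption~\ref{ass}. With $\gamma_d=d/n$, comparing the spectra of $\hat K$ and $\hat\Sigma$ gives
\begin{equation}\label{eq:ud}
\frac1n\Tr(\hat K+t)^{-1}=\frac{u_d(t)}t,\qquad u_d(t):=1-\gamma_d+\gamma_d\,t\,m_d(t).
\end{equation}
By Proposition~\ref{prop:one}, the convex functions $m_d$ therefore converge almost surely on a dense set to $m=\gamma^{-1}b\circ T^{-1}$. Lemma~\ref{lem:convex} then shows that, almost surely,
\begin{equation}\label{eq:C1}
(m_d,m_d',p_d,p_d')(t_d)\to(m,m',p,p')(t)\qquad\text{whenever }t_d\to t>0 .
\end{equation}
Put $u(t)=1-\gamma+\gamma tm(t)$. For $t=T(\theta)$, the definitions and Eq.~\eqref{eq:explicit} give
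\begin{equation}\label{eq:dictionary}
\theta=\frac t{u(t)},\qquad s(\theta)=u(t)m(t),\qquad q(\theta)=p(t)-\gamma S_\infty m(t).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:zeta}]
The matrix $X^T\Sigma^{-1/2}$ has independent standard normal entries. By Eq.~\eqref{eq:sv} and $\Sigma\succeq c_0I_d$, there is a constant $c>0$ such that almost surely $\hat\Sigma\succeq cI_d$ for large $d$. Each $f\in\{m_d,p_d\}$ is then a nonnegative combination of functions $1/(\kappa+t)$ with $\kappa\ge c$, so
\[
0\le f''\le2c^{-3}(1+c)f(1)=O(1)\quad\text{on }[0,\infty).
\]
Since $f'(1)$ is also bounded, the four functions in Eq.~\eqref{eq:C1} are equicontinuous on $[0,1]$. Hence Eq.~\eqref{eq:C1} holds for $t=0$ as well.

For the first statement, we obtain $\tau^{\RMT}=(1-\gamma)m_d(0)\to u(0)m(0)=s(0)$. On the other hand, $\tilde\beta-\beta\sim\N(0,\sigma_\alpha^2\Sigma^{-1})$ has bounded covariance. Lemma~\ref{lem:conc} and (A3) give $\|\tilde\beta-\beta\|^2/d\to\sigma_\alpha^2s(0)$ and $\|\beta\|^2/d\to\sigma_\beta^2$. Together with Theorem~\ref{thm:main}, this shows that $\zeta$ and $\zeta^{\RMT}$ both converge to $s(0)\theta^*/(1+s(0)\theta^*)$.

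For the second statement, note that replacing $\gamma$ by $\gamma_d$ changes neither the limit of $S$ nor that of $\tau^{\RMT}$. By Eq.~\eqref{eq:ud}, the sample version of $\eta$ equals $-t$ at $\theta=\Theta_d(t):=t/u_d(t)$. The map $\Theta_d$ is an increasing bijection of $[0,\infty)$ with $\Theta_d(t)\ge t$. The sample version $\hat h$ of Eq.~\eqref{eq:h} satisfies
\[
\hat h\circ\Theta_d=u_dm_d+\frac{p_d'-\gamma_dSm_d'}{\Theta_d'\cdot(p_d-\gamma_dSm_d)} .
\]
Let $t_d\to T(\theta)$ for some $\theta\ge0$. By Eqs.~\eqref{eq:C1} and~\eqref{eq:dictionary}, we have $\Theta_d(t_d)\to\theta$, the denominator at $t_d$ tends to $q(\theta)/T'(\theta)>0$, and the right-hand side tends to $s(\theta)+q'(\theta)/q(\theta)=H(\theta)/q(\theta)$. Since $\Theta_d^{-1}([0,C])\subseteq[0,C]$, compactness shows that $\hat h$ is eventually continuous on $[0,C]$ and converges there uniformly to $H/q$. By Eq.~\eqref{eq:H}, this limit vanishes only at $\theta^*$, where it changes sign. Roots of $\hat h$ in $[0,C]$ therefore exist eventually and converge to $\theta^*$. The claim about $\zeta$ follows as before.
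\end{proof}

\section{Proof of Corollary~\ref{cor:plugin}}\label{app:plugin}

\begin{proof}
Let $k=1-2\gamma+\gamma\tilde\gamma$. Inserting Eq.~\eqref{eq:dictionary} into $q=\sigma_\beta^2(1-\theta s+\theta^*s)$ and differentiating in $t$ gives
\begin{align*}
p/\sigma_\beta^2&=1-tm+k\theta^*m+\gamma\theta^*tm^2,\\
(mp+p')/\sigma_\beta^2&=(t-k\theta^*)(m_2-m^2)+\gamma\theta^*(tm^3+m^2-2tmm_2).
\end{align*}
The last bracket equals $(1-tm)(2m_2-m^2)-2(m_2-m^2)$, so $m+p'/p$ is the fraction in the statement. Also $p>0$, because $p\circ T=q+S_\infty b$. By Eq.~\eqref{eq:C1}, we have $h_{\mathrm{plg}}(t_d)\to(m+p'/p)(t)$ whenever $t_d\to t>0$. Appendix~\ref{app:zeta} extends Eq.~\eqref{eq:C1} to $t=0$ using only the bound $\lambda_{\min}(\Sigma)\ge c_0$. Finally, if roots of $h_{\mathrm{plg}}$ converge to $\theta^*$, then the numerator of the limit vanishes at $t=\theta^*$, which is the stated condition.
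\end{proof}

\end{document}
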